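# A Schur method on trees for low-rank approximation of rank-structured matrices

Claude

*Autonomous unpublished manuscript*

Let $H$ be a matrix with $d$ singular values larger than $\varepsilon>0$. Van der Veen's Schur method gives a rank $d$ matrix $\hat H$ with $\|H-\hat H\|\le\varepsilon$, provided that no singular value equals $\varepsilon$. We remove the proviso and show that the approximation can also respect the rank structure of $H$. For any nested family of cuts of the rows and columns, one $\hat H$ can be chosen such that, at every cut, the ranks of the two off-diagonal blocks of the error add up to no more than they do for $H$. The bound is sharp, and it can fail for two crossing cuts. In exact arithmetic, $\hat H$ is computed in implicit form by a rational recursion that never breaks down. For an $n\times n$ matrix of bandwidth $b$, this takes $O(b^2n)$ operations and a product with $\hat H$ takes $O(bn)$, whatever the value of $d$ and the gaps between the singular values.

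**Keywords:** matrix approximation, Schur algorithm, semiseparable matrices, indefinite inner products.

## 1. INTRODUCTION AND MOTIVATION

We study a structured form of low-rank approximation. Let $\Omega$ be the disjoint union of the row and column indices of an $m\times n$ matrix $M$. A *cut* is a subset $\Gamma\subseteq\Omega$. If it consists of the rows $R$ and the columns $C$, its *cut rank* is

$$\lambda_\Gamma(M)=\operatorname{rank}M[R,C^c]+\operatorname{rank}M[R^c,C].$$

Given $H$, a tolerance $\varepsilon>0$ and a family of cuts, we look for $\hat H$ such that

$$\begin{array}{ll}(a)&\|H-\hat H\|\le\varepsilon,\\ (b)&\operatorname{rank}(\hat H)=d,\\ (c)&\lambda_\Gamma(H-\hat H)\le\lambda_\Gamma(H)\quad\text{for every }\Gamma\text{ in the family.}\end{array}\tag{1}$$

Here $\|\cdot\|$ is the 2-norm and $d$ counts the singular values of $H$ that exceed $\varepsilon$. No matrix of rank below $d$ satisfies (a). The family is *nested* if any two of its members are disjoint or one contains the other.

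Small cut ranks on a nested family are what make banded, quasiseparable and hierarchically semiseparable (HSS) matrices cheap to store and apply. For such matrices $d$ may well be proportional to $n$, and the truncated SVD (TSVD) then has two drawbacks.

1. It destroys the structure. A tridiagonal matrix has cut rank at most 2 at its middle, while its TSVD and the corresponding error can both have cut rank $n$ there (section 3).
2. Its usual factored form has $(m+n)d$ entries. Any method that returns this form needs quadratic time when $d$ is proportional to $n$.

Van der Veen [1, Theorem 1], [2] solved (a) and (b) without an SVD, by a $J$-unitary factorization of $[\varepsilon I\;\;H]$ that costs $O(m^2n)$ operations for $m\le n$. His theorem assumes that $\varepsilon$ is not a singular value of $H$. His recursion needs the same of a collection of submatrices [1, Theorem 3].

We prove that all three conditions in (1) can be met for every $H$, every $\varepsilon>0$ and every nested family (Theorem 5). Taking $\varepsilon=\sigma_{k+1}(H)>0$ shows that a *best* rank $k$ approximant in 2-norm can be chosen to satisfy (c). If $H$ is given in structured form, the approximant is computed at the order of cost of an elimination sweep through that form (Theorem 7). All operation counts refer to exact arithmetic with exact sign tests, and we make no claim about rounding errors.

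Several other methods address (a) and (b). The signed URV decomposition [3] is a later form of the Schur method, designed for tracking subspaces of dense matrices. Block Krylov methods [4] come within a factor $1+\delta$ of the optimal error, but return explicit factors. For symmetric banded or HSS matrices, spectral projectors [5] and eigendecompositions [6] can be approximated in nearly linear time. The ranks in those representations grow with the requested accuracy, and in [5] also as the spectral gap closes. For positive semidefinite Toeplitz and Hankel matrices, structured approximants are known at the price of a larger rank and error [7, 8]. In (1), neither the rank nor the error is relaxed.

The ingredients of our construction have a long history. The description of norm-bounded approximants by maximal nonnegative subspaces is due to Ball and Helton [9]. Dewilde and van der Veen [10] use $J$-unitary operators with small state spaces for Hankel-norm model reduction, which lowers the off-diagonal ranks rather than the rank of the whole matrix. Realizations on trees come from coding theory [11]. Eliminating, at each node, the directions that do not interact with the rest of the matrix is the principle of the ULV solver [12]. The inertia of structured symmetric matrices, and hence a count such as $d$, can be obtained quickly by congruence [13, 14].

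It should also be said that symmetric pivoting is a standard remedy for breakdown in dense problems. Likewise, an unpivoted banded factorization of $\varepsilon^2I-HH^*$, when it exists, already leads from [1] to a data-sparse approximant. What is new here, to our knowledge, is the sharp bound (c) on all cuts of an arbitrary nested family at once, together with a recursion that attains it without any regularity condition.

## 2. INDEFINITE FORMS AND TREE REALIZATIONS

All spaces are finite-dimensional and complex. Everything holds equally over the reals.

### Indefinite forms

Consider a space with a Hermitian form $[\cdot,\cdot]$, linear in its first argument. Orthogonality and the symbol $\perp$ refer to this form. Every subspace $Y$ has a *splitting*

$$Y=Y_+\oplus Y_-\oplus Y_0$$

into mutually orthogonal parts, with $Y_+$ positive definite, $Y_-$ negative definite and $Y_0=Y\cap Y^\perp$. We write $\kappa(Y)=\dim Y_-$. This is the largest dimension of a negative definite subspace of $Y$.

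If $\mathcal L$ is a nonnegative subspace, then $\mathcal L\cap X$ has codimension at least $\kappa(X)$ in $X$. We call $\mathcal L$ *adapted to* $X$ if it is nonnegative and this codimension equals $\kappa(X)$.

**Lemma 1.** *Let $Y\subseteq X$, fix a splitting of $Y$, and put $X'=X\cap Y^\perp$. Then $Y_+\oplus X'$ has codimension at most $\kappa(X)-\kappa(X')$ in $X$.*

PROOF Write $X=Y_+\oplus Y_-\oplus X_1$ with $X_1=X\cap(Y_++Y_-)^\perp$. Then $Y_0\subseteq X'=X_1\cap Y_0^\perp$. With $c=\dim X_1-\dim X'$, the codimension in question is $\dim Y_-+c$.

Choose a negative definite $N\subseteq X'$ of dimension $\kappa(X')$, and a complement $C$ of $X'$ in $X_1$. After subtracting projections onto $N$, we may assume $C\perp N$. No nonzero vector of $C$ is orthogonal to $Y_0$, so some $c$-dimensional $C'\subseteq Y_0$ pairs nonsingularly with $C$. The Gram matrix of $C\oplus C'$ has the form

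$$\begin{bmatrix}*&T\\T^*&0\end{bmatrix},\qquad T\text{ invertible},$$

and so has $c$ negative eigenvalues. The subspaces $Y_-$, $N$ and $C\oplus C'$ are mutually orthogonal. Hence $\kappa(X)\ge\dim Y_-+\kappa(X')+c$. ∎

The next lemma takes over the role of the elementary hyperbolic rotation. It allows the eliminated vectors to have square zero.

**Lemma 2.** *Let $K$ carry a nondegenerate form, let $\mathcal G\subseteq K$, and let $U\subseteq\mathcal G$ and $V\subseteq\mathcal G^\perp$ be subspaces with given splittings. Put*

$$W=U+V,\qquad W_\pm=U_\pm\oplus V_\pm,\qquad W_0=U_0+V_0 .$$

*Let $\pi:W^\perp\to\bar K=W^\perp/W_0$ be the quotient map, and let $\bar{\mathcal G}=\pi(\mathcal G\cap W^\perp)$.*

*(i) The induced form on $\bar K$ is nondegenerate, and $\dim\bar K\le\dim K-\dim U-\dim V$.*

*(ii) If $\bar{\mathcal L}$ is adapted to both $\bar K$ and $\bar{\mathcal G}$, then $\mathcal L=W_+\oplus\pi^{-1}(\bar{\mathcal L})$ is adapted to both $K$ and $\mathcal G$.*

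PROOF Since $U\perp V$, the spaces $W_+,W_-,W_0$ form a splitting of $W$. The radical of $W^\perp$ is $W^\perp\cap W=W_0$. So $\bar K$ is nondegenerate, of dimension $\dim K-\dim W-\dim W_0$. Now (i) follows from $\dim W=\dim U+\dim V-\dim(U\cap V)$ and $U\cap V\subseteq W_0$.

The space $\mathcal L$ is an orthogonal sum of nonnegative spaces, so it is nonnegative. Apply Lemma 1 to $(X,Y)=(K,W)$ and to $(X,Y)=(\mathcal G,U)$. In the first case $X'=W^\perp$. In the second, $X'=\mathcal G\cap U^\perp=\mathcal G\cap W^\perp$, because $\mathcal G\perp V$.

Thus $\pi X'$ is $\bar K$ or $\bar{\mathcal G}$, respectively, and $\kappa(\pi X')=\kappa(X')$ since $\pi$ preserves the form. By hypothesis, $X'\cap\pi^{-1}(\bar{\mathcal L})$ therefore has codimension $\kappa(X')$ in $X'$. In both cases

$$\mathcal L\cap X\supseteq Y_+\oplus\big(X'\cap\pi^{-1}(\bar{\mathcal L})\big).$$

By Lemma 1, the right side has codimension at most $\kappa(X)$ in $X$. ∎

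### Realizations on a tree

Take a rooted tree in which each node $\tau$ holds a set $\omega_\tau\subseteq\Omega$, possibly empty, and each index is held by exactly one node. Let $\Omega_\tau$ be the set of indices held by $\tau$ and its descendants, and write $\lambda_\tau$ for the cut rank at $\Omega_\tau$. Every nested family is contained in the family $\{\Omega_\tau\}$ of such a tree. The letter $c$ will range over the children of $\tau$.

Write vectors in $\mathbb C^\Omega=\mathbb C^n\oplus\mathbb C^m$ as $z=(x,y)$, and let $z_\tau$ be the part of $z$ indexed by $\omega_\tau$. The graph of a matrix $M$ is $\mathcal G(M)=\{(x,Mx)\}$.

A *realization* of a subspace $\mathcal X\subseteq\mathbb C^\Omega$ consists of state spaces $S_\tau$ of dimension $r_\tau$, with $r_{\rm root}=0$, and subspaces

$$\mathcal C_\tau\subseteq\mathbb C^{\omega_\tau}\oplus\Big(\bigoplus_cS_c\Big)\oplus S_\tau .$$

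We require that $z\in\mathcal X$ if and only if there are states $s_\tau\in S_\tau$ with

$$(z_\tau,(s_c)_c,s_\tau)\in\mathcal C_\tau\quad\text{for all }\tau.\tag{2}$$

A realization of $M$ means a realization of $\mathcal G(M)$. Each $\mathcal C_\tau$ is stored by a basis. The *width* of a node is

$$w_\tau=1+|\omega_\tau|+r_\tau+\sum_cr_c .$$

The next two lemmas are standard in substance; Lemma 3 and the duality in Lemma 4 can be found in [11]. We include proofs to keep the paper self-contained.

**Lemma 3.** *Every realization of $M$ has $r_\tau\ge\lambda_\tau(M)$ for all $\tau$, and some realization has equality for all $\tau$.*

PROOF Let $\mathcal X=\mathcal G(M)$. Let $\mathcal X_\tau$ and $\mathcal X^\tau$ consist of the vectors of $\mathcal X$ supported inside and outside $\Omega_\tau$. If $\Omega_\tau$ has rows $R$ and columns $C$, their dimensions are $|C|-\operatorname{rank}M[R^c,C]$ and $|C^c|-\operatorname{rank}M[R,C^c]$. So $Q_\tau=\mathcal X/(\mathcal X_\tau\oplus\mathcal X^\tau)$ has dimension $\lambda_\tau(M)$. Denote the quotient map by $q_\tau$.

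If a solution of (2) has $s_\tau=0$, then setting all variables outside the subtree of $\tau$ to zero gives another solution. Hence $q_\tau z=0$. On the space of solutions, the surjection $(z,s)\mapsto q_\tau z$ thus factors through $s_\tau$, and $r_\tau\ge\lambda_\tau(M)$.

For equality, take $S_\tau=Q_\tau$ and $\mathcal C_\tau=\{(v_\tau,(q_cv)_c,q_\tau v):v\in\mathcal X\}$. Every $z\in\mathcal X$ then satisfies (2). Conversely, let $(z,s)$ satisfy (2). We construct, from the leaves upward, vectors $u^\tau\in\mathcal X$ that agree with $z$ on $\Omega_\tau$ and have $q_\tau u^\tau=s_\tau$.

Let $v\in\mathcal X$ witness the constraint at $\tau$. Since $q_c(u^c-v)=0$, the restriction $e^c$ of $u^c-v$ to $\Omega_c$ lies in $\mathcal X_c\subseteq\mathcal X_\tau$. So $u^\tau=v+\sum_ce^c$ has both properties. At the root this gives $z\in\mathcal X$. ∎

**Lemma 4.** *From a realization of $M$, one obtains in $O(\sum_\tau w_\tau^3)$ operations*

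- *the rank of $M$,*
- *a realization of $M^*$ with the same state dimensions, and*
- *data with which each product $Mx$ or $M^*y$ takes $O(\sum_\tau w_\tau^2)$ operations.*

*The work done at a node depends only on its subtree.*

PROOF *Products.* Fix $x$. The values of $s_\tau$ for which the constraints in the subtree of $\tau$ can be solved form a nonempty coset $p_\tau+F_\tau$, where $F_\tau$ does not depend on $x$. The constraint at $\tau$, together with $s_c\in p_c+F_c$, is a linear system of order $O(w_\tau)$ with a fixed coefficient matrix. Its homogeneous solutions give $F_\tau$, and a precomputed generalized inverse gives $p_\tau$.

After this upward pass we descend from the root. At $\tau$ we solve the same system with $s_\tau$ prescribed, using a second generalized inverse. The system is consistent, and it yields the local entries of $y$ and admissible states $s_c$. The result solves (2), so $y=Mx$.

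*Rank.* Consider any homogeneous system of the form (2). Let $F_\tau$ be the space of values taken by $s_\tau$ in solutions on the subtree, and let $Z_\tau$ be the space of local solutions with $s_c\in F_c$. By induction over the tree, the whole solution space has dimension $\sum_\tau(\dim Z_\tau-\dim F_\tau)$. Evaluate this once with $y=0$ imposed and once with $z=0$ imposed. The difference is $\dim\ker M$.

*Adjoint.* In this paragraph, complements are Euclidean. The complement of an intersection is the sum of the complements. So $z'$ lies in the complement of $\mathcal G(M)$ exactly when $(z',0)$ is a sum of vectors, one from the complement of each $\mathcal C_\tau$, whose state components cancel on every edge. Changing the sign of the $S_\tau$ component in the complement of $\mathcal C_\tau$ therefore gives a realization of $\{(-M^*y,y)\}$. A further change of sign realizes $M^*$. ∎

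## 3. APPROXIMATION THEORY

**Theorem 5.** *Let $H:m\times n$ and $\varepsilon>0$ be arbitrary, and let $H$ have $d$ singular values larger than $\varepsilon$. For every tree on $\Omega$ there is a matrix $\hat H$ such that*

$$\|H-\hat H\|\le\varepsilon,\qquad\operatorname{rank}(\hat H)=d,\qquad\lambda_\tau(H-\hat H)\le\lambda_\tau(H)\quad\text{for all }\tau.$$

*In particular, $\lambda_\tau(\hat H)\le2\lambda_\tau(H)$ for all $\tau$. If $H$ is real, $\hat H$ can be taken real.*

PROOF *Reformulation.* Give $K=\mathbb C^\Omega$ the nondegenerate form with

$$[z,z]=\varepsilon^2\|x\|^2-\|y\|^2 .$$

Then $\kappa(K)=m$. Also $\kappa(\mathcal G(H))=d$, the number of negative eigenvalues of $\varepsilon^2I-H^*H$.

Suppose that $\mathcal L$ is adapted to $K$ and to $\mathcal G(H)$. It has dimension $n$ and contains no nonzero vector $(0,y)$, so $\mathcal L=\mathcal G(E)$ for some $E$. Nonnegativity means $\|E\|\le\varepsilon$. The intersection $\mathcal L\cap\mathcal G(H)$ consists of the $(x,Hx)$ with $x\in\ker(H-E)$. Hence $\hat H=H-E$ has rank $d$.

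Start from any realization $\{S_\tau,\mathcal C_\tau\}$ of $H$. We construct such an $\mathcal L$, together with a realization of it whose state dimensions are at most $r_\tau$. By Lemma 3, we may take $r_\tau=\lambda_\tau(H)$, and we then obtain $\lambda_\tau(E)\le\lambda_\tau(H)$.

*The recursion.* We visit children before parents. Each node produces a nondegenerate space $K_\tau$ and a subspace $\mathcal R_\tau\subseteq K_\tau\oplus S_\tau$. At $\tau$, form the orthogonal sum $K'_\tau=\mathbb C^{\omega_\tau}\oplus\bigoplus_cK_c$, and eliminate the states of the children:

$$\mathcal R'_\tau=\Big\{\big((z_\tau,(k_c)_c),s\big):\ \exists\,(s_c)_c\ \text{ with }(k_c,s_c)\in\mathcal R_c\text{ for all }c,\ \ (z_\tau,(s_c)_c,s)\in\mathcal C_\tau\Big\}.\tag{3}$$

Inside $K'_\tau$, define

$$U=\{k:(k,0)\in\mathcal R'_\tau\},\qquad D=\{k:(k,s)\in\mathcal R'_\tau\text{ for some }s\},\qquad V=D^\perp.\tag{4}$$

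Since $U\subseteq D$, we have $U\perp V$. Form $W$, $W_+$, $W_0$ and $\pi$ as in Lemma 2, within $K'_\tau$, and put

$$\begin{aligned}K_\tau&=W^\perp/W_0,\\ \mathcal R_\tau&=\{(\pi k,s):(k,s)\in\mathcal R'_\tau,\ k\in W^\perp\},\\ \mathcal D_\tau&=\{(p+k,\pi k):p\in W_+,\ k\in W^\perp\}\subseteq K'_\tau\oplus K_\tau .\end{aligned}\tag{5}$$

By Lemma 2(i), applied with $\mathcal G=D$, the space $K_\tau$ is nondegenerate and

$$\dim K_\tau\le\dim K'_\tau-\dim U-\dim V=\dim D-\dim U\le r_\tau.\tag{6}$$

The last step uses $\dim D\le\dim\mathcal R'_\tau\le\dim U+r_\tau$. In particular, $K_{\rm root}=0$. So the $\mathcal D_\tau$, with state spaces $K_\tau$, are a realization of some subspace $\mathcal L\subseteq K$.

*Correctness.* After $j$ nodes have been visited, call a visited node *active* if it has no visited parent. Let $K^{(j)}$ be the orthogonal sum of the $K_\sigma$ for active $\sigma$ and the $\mathbb C^{\omega_\sigma}$ for unvisited $\sigma$. Define two subspaces of $K^{(j)}$.

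- $\mathcal G^{(j)}$ consists of the vectors for which states exist that satisfy $\mathcal R_\sigma$ at the active nodes and $\mathcal C_\sigma$ at the unvisited nodes.
- $\mathcal L^{(j)}$ consists of the vectors for which states exist that satisfy $\mathcal D_\sigma$ at the unvisited nodes.

For $j=0$ these three spaces are $K$, $\mathcal G(H)$ and $\mathcal L$. After the last node they are all zero.

Let $\tau$ be node number $j+1$, and write $K^{(j)}=K'_\tau\oplus K''$. The constraints combined in (3) share only the variable $s_\tau$ with the other constraints. So for some subspace $\mathcal R''$,

$$\mathcal G^{(j)}=\{(k,k''):\ \exists\,s\ \text{ with }(k,s)\in\mathcal R'_\tau,\ (k'',s)\in\mathcal R''\}.$$

Taking $s=0$ and $k''=0$ shows that $U\subseteq\mathcal G^{(j)}$. The first component of any vector of $\mathcal G^{(j)}$ lies in $D$, so $V\perp\mathcal G^{(j)}$.

Lemma 2 therefore applies to $K^{(j)}$, $\mathcal G^{(j)}$, $U$ and $V$. Its quotient map is $\pi\oplus I$, and (5) gives

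$$\bar K=K^{(j+1)},\qquad\bar{\mathcal G}=\mathcal G^{(j+1)},\qquad\mathcal L^{(j)}=W_+\oplus(\pi\oplus I)^{-1}\mathcal L^{(j+1)}.$$

By Lemma 2(ii) and downward induction on $j$, the space $\mathcal L^{(j)}$ is adapted to $K^{(j)}$ and to $\mathcal G^{(j)}$. The case $j=0$ is what we needed. The bound for $\hat H$ follows from the subadditivity of rank. For real $H$, the whole argument can be carried out over the reals. ∎

### Sharpness

**Proposition 6.**

*(i) For every $r\ge1$ there are $H$, $\varepsilon$ and a cut with $\lambda(H)=r$ such that every solution of (1a,b) has $\lambda(\hat H)=2r$ and $\lambda(H-\hat H)\ge r$.*

*(ii) There are a $2\times3$ matrix, a tolerance and two crossing cuts for which (1) has no solution.*

*(iii) For every $d\ge1$ there are a tridiagonal matrix of order $2d$ and a cut with $\lambda(H)=2$ at which the rank $d$ TSVD and its error both have cut rank $2d$.*

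PROOF (i) Let $H=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]\otimes I_r$, cut between the blocks, and let $\varepsilon$ be its smaller singular value. Then $d=r$. On the $r$-dimensional space $\ker\hat H$ we have $\|Hx\|\le\varepsilon\|x\|$, so this space is the right singular subspace for $\varepsilon$. The same argument applies to $\hat H^*$.

Hence $\hat H=(uv^*)\otimes T$, where $T$ is invertible and $u,v$ are the dominant singular vectors of the $2\times2$ factor. Neither vector has a zero entry, so $\lambda(\hat H)=2r$. Subadditivity gives the bound for the error.

(ii) Take

$$H=\begin{bmatrix}3&3&4\\0&0&12\end{bmatrix},\qquad\varepsilon=4,\qquad\Gamma_j=\{\text{row }1,\ \text{column }j\}\quad(j=1,2).$$

Both cut ranks of $H$ are 1. The singular values are $\sqrt{162}$ and 4, so $d=1$. The vectors $\eta=[8\;\;{-3}]^T$ and $\xi=[6\;\;6\;\;{-1}]^T$ have equal length and satisfy $H\xi=4\eta$, $H^*\eta=4\xi$.

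Suppose that $\hat H=H-E$ solves (1). As in (i), $\hat H^*\eta=0$, so $\hat H=[3\;\;8]^T[g_1\;\;g_2\;\;g_3]$. From $E^*\eta=4\xi$ and $\|E\|\le4$ we get $E\xi=4\eta$. Thus $\hat H\xi=0$, that is, $g_3=6g_1+6g_2$.

The condition at $\Gamma_1$ requires $E_{21}=0$ or $E_{12}=E_{13}=0$. The second alternative gives $g_2=1$, $g_3=4/3$ and $g_1=-7/9$. Then $E_{21}=56/9>4$, which is impossible. So $g_1=0$, and the condition at $\Gamma_2$ gives $g_2=0$ in the same way. Hence $\hat H=0$, contradicting (b).

(iii) Let $H=\operatorname{tridiag}(-1,2,-1)=Q\Lambda Q^T$, and cut after the first $d$ rows and columns. The eigenvalues $\mu_j$ are positive and distinct. The three-term recurrence gives $Q_{ij}=p_{i-1}(\mu_j)Q_{1j}$, with $\deg p_{i-1}=i-1$ and $Q_{1j}\ne0$.

So the first $d$ rows of $Q$, restricted to any $d$ columns, form a nonsingular matrix. The same holds for the last $d$ rows. Each off-diagonal block of the TSVD, and of its error, is therefore a product of three nonsingular $d\times d$ matrices. ∎

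Example (i) also explains why $\lambda$ is defined as a sum. The lower block of $H$ is zero there, but the lower block of every admissible error is nonsingular. In (iii), the TSVD is the unique best approximant in Frobenius norm, so Theorem 5 has no counterpart for that norm.

## 4. COMPUTATION OF THE APPROXIMANT

### Elementary operations

A form is stored as a Gram matrix. Sums, intersections, projections and orthogonal complements of subspaces are computed by Gaussian elimination. The quotient $W^\perp/W_0$ is represented by any complement of $W_0$ in $W^\perp$.

A splitting is found by Lagrange's method. If a basis vector has nonzero square, we orthogonalize the others against it and set it aside. If all squares vanish but $g=[e_i,e_j]\ne0$, we first replace $e_i$ by $e_i+ge_j$, whose square is $2|g|^2$. Once the remaining Gram matrix is zero, the remaining vectors span the radical. No square roots are needed.

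### Schur recursion on a tree

> **Input:** a realization $\{\mathcal C_\tau\}$ of $H$, and $\varepsilon^2>0$.
> **Output:** a realization $\{\mathcal D_\tau\}$ of $E=H-\hat H$.
>
> For each node $\tau$, children first:
> 1. Form $K'_\tau$ and $\mathcal R'_\tau$ by (3).
> 2. Compute $U$ and $V$ by (4), and split both.
> 3. Compute $K_\tau$, $\mathcal R_\tau$ and $\mathcal D_\tau$ by (5).

**Algorithm 1.** Recursion for the approximant of Theorem 5.

**Theorem 7.** *Let $H$ be given by a realization with state dimensions $r_\tau$ and widths $w_\tau$, and let $\varepsilon>0$. In $O(\sum_\tau w_\tau^3)$ field operations, conjugations and sign tests, one can compute $d$ and realizations of $H-\hat H$ and $\hat H$, where $\hat H$ satisfies (1a,b). Their state dimensions are at most $r_\tau$ and $2r_\tau$, respectively. Each subsequent product with $\hat H$ or $\hat H^*$ takes $O(\sum_\tau w_\tau^2)$ operations.*

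PROOF The proof of Theorem 5 applies to any realization, minimal or not. By (6), $\dim K'_\tau\le w_\tau$. The work at $\tau$ is therefore a bounded number of eliminations and splittings of order $O(w_\tau)$.

To realize $\hat H$, use the state spaces $S_\tau\oplus K_\tau$. At each node impose $\mathcal C_\tau$ on $(x,y')$ and $\mathcal D_\tau$ on $(x,y'')$, put $y=y'-y''$, and eliminate the local entries of $y'$ and $y''$. The widths at most double. Lemma 4 now gives the products and $d=\operatorname{rank}\hat H$. ∎

### Absence of breakdown

A vector of square zero cannot be normalized, and this is what stops a hyperbolic rotation. In Algorithm 1, the radical $W_0$ is included in $\mathcal L$ and divided out of $W^\perp$. The bound (6) is unaffected.

Consider the breakdown example of [1], $H=[1\;\;1]^T$ with $\varepsilon=1$. Let a leaf hold $x$ and $y_2$, let the root hold $y_1$, and let the state be $x$. At the leaf, $U=0$, and $V=W_0$ is spanned by $(x,y_2)=(1,1)$. Hence $K_{\rm leaf}=0$, and the leaf outputs the constraint $y_2=x$. The root outputs $y_1=0$. We obtain $E=[0\;\;1]^T$ and $\hat H=[1\;\;0]^T$.

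If $W_0=0$ at every node, the result is one of the approximants of [1, Theorem 1]. To see this, identify each $K_\tau$ with $W^\perp$. Then $K$ is the orthogonal sum of all the spaces $U_\pm$ and $V_\pm$. By induction, the $U$'s lie in $\mathcal G(H)$ and the $V$'s in $\mathcal G(H)^\perp$, and a dimension count shows that they span these spaces.

Take orthogonal bases with squares $\pm1$, collect them in the order $V_-,U_-,V_+,U_+$, and map $(x,y)$ to $(-y,\varepsilon x)$. The resulting columns form a $J$-unitary matrix $\Theta$, where $J=\operatorname{diag}(I_m,-I_n)$, with

$$[\varepsilon I\;\;H]\,\Theta=[A\;\;0\;\;B\;\;0],\qquad\hat H=H+\varepsilon\Theta_{12}\Theta_{22}^{-1}=[B\;\;0]\,\Theta_{22}^{-1}.$$

## 5. UPDATING AND DOWNDATING

In [1], the column space is updated, while updating the approximant itself is left aside. On a tree, both are local operations.

**Corollary 8.** *Suppose that one constraint $\mathcal C_\tau$ is replaced, with the state dimensions unchanged, and that the new system again realizes a matrix. All the output of Theorem 7, including $d$, can then be updated in $O(\sum_\sigma w_\sigma^3)$ operations, where $\sigma$ runs over the path from $\tau$ to the root.*

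PROOF Everything computed at a node in Algorithm 1 and Lemma 4 depends only on its subtree. Only the nodes on the path have to be recomputed. The dimension counts that determine $d$ are stored as subtree sums. ∎

The outcome is identical to that of a fresh computation, so the guarantees do not deteriorate over a sequence of updates. Removing data is the same operation as inserting it.

## 6. APPLICATIONS

### Structured and dense matrices

A sparse matrix has a simple realization on any tree. The state $s_\tau$ lists those $x_j$ for which column $j$ and some row in its sparsity pattern lie on opposite sides of the cut $\Omega_\tau$. At each node, all copies of the same $x_j$ must agree, and $y_i=\sum_jH_{ij}x_j$ for the rows held there. We obtain the following cases.

- **Banded matrices.** Let $H_{ij}=0$ for $|i-j|>b\ge1$. Put groups of $b$ consecutive rows and columns at the leaves of a balanced binary tree. There are $O(n/b)$ nodes, with $r_\tau\le4b$ and $w_\tau=O(b)$. By Corollary 8, changing an entry in the band costs $O(b^3\log n)$.
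- **HSS matrices.** Suppose that generators of rank $r$ are given on a binary tree with $O(n/r)$ leaves of size $O(r)$. The upward and downward recursions for a matrix-vector product [12] are a realization with $r_\tau\le2r$. Block quasiseparable generators give the same on a path.
- **Grid operators.** Let $H$ couple only points at bounded distance in a $\sqrt n\times\sqrt n$ grid. Bisect the grid recursively, in alternating directions. A region with $\nu$ points has $w_\tau=O(\sqrt\nu)$, and the costs follow by summing over the levels.
- **Dense matrices.** For $m\le n$, put groups of $m$ columns at the leaves of a binary tree, and all rows at the root. The state is the partial sum of $Hx$ over the subtree, so $w_\tau=O(m)$. This recovers the order of cost of [1], with no condition on $\varepsilon>0$.

**Table 1.** Operation counts from Theorem 7. None depends on $d$ or on the singular values.

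| matrix | computing $\hat H$ and $d$ | one product with $\hat H$ |
|---|---|---|
| $n\times n$, bandwidth $b$ | $O(b^2n)$ | $O(bn)$ |
| $n\times n$, HSS or quasiseparable generators of rank $r$ | $O(r^2n)$ | $O(rn)$ |
| two-dimensional grid with $n$ points | $O(n^{3/2})$ | $O(n\log n)$ |
| dense $m\times n$, $m\le n$ | $O(m^2n)$ | $O(mn)$ |

If only a nearby matrix $\tilde H$ is structured, with $\|H-\tilde H\|\le\eta$, we apply the algorithm to $\tilde H$ with tolerance $\varepsilon+\eta$. By Weyl's inequality, the result has rank at most $d$. Its distance from $H$ is at most $\varepsilon+2\eta$.

### Prescribed rank

Suppose that a rank $k$ is prescribed, that bounds $0<a\le\sigma_{k+1}(H)\le a'$ are known, and that $0<\delta\le1$. Each run returns the exact value of $d$, so bisection finds the least $j\ge0$ for which $\varepsilon=a(1+\delta)^j$ gives $d\le k$. This takes $O(\log(2+\delta^{-1}\log(a'/a)))$ runs. The resulting approximant has rank at most $k$ and error at most $(1+\delta)\sigma_{k+1}(H)$, and its state dimensions obey Theorem 7.

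### Subspace estimation

Let $P$ be the Euclidean orthogonal projector onto the column space of $\hat H$. Then $p=Pv$ if and only if $p=\hat Hx$ for some $x$ and $\hat H^*(v-p)=0$. Combining the realizations of $\hat H$ and $\hat H^*$ gives a realization of $P$ with state dimensions at most $4r_\tau$ and widths $O(w_\tau)$. By Lemma 4, $P$ can be set up and applied within the bounds of Table 1.

Since $(I-P)H=(I-P)E$, we have $\|H-PH\|\le\varepsilon$. If $d\ge1$ and $U_d$ contains the $d$ dominant left singular vectors of $H$, it follows that

$$\|(I-P)U_d\|\le\varepsilon/\sigma_d(H).$$

For a banded matrix of fixed bandwidth, we can thus project onto a $d$-dimensional estimate of the signal subspace in linear time, even when $d$ is proportional to $n$.
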